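\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\dom}{\operatorname{dom}}

\title{A polynomial trial point rule for Dual Dynamic Programming on deterministic convex multistage problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Dynamic Programming approximates the value functions of a convex multistage problem by cuts, computed backward in time at trial points. With the usual trial points, the number of iterations can be exponential in the state dimension $n$. Akian, Chancelier and Tran isolated the choice of these points as a free component of the method, called the Oracle.

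We show that changing the Oracle alone removes this curse of dimensionality. We consider deterministic convex problems with $T$ stages, compact domains, relatively complete recourse and normalized Lipschitz value functions. We build an Oracle which reaches accuracy $\eps$ at the initial state in $O(n^2T^2\log^2(2nT/\eps))$ iterations, whatever tight and valid convex cuts the backward phase returns. It has no access to the costs or the dynamics: it only reads the cuts and minimizers of earlier backward phases. For each fixed $d$, a recursive version needs $O(T^{1+1/d}(n\log(2nT/\eps))^{5d+1})$ iterations. The same bounds count the subproblems of multicut nested Benders decomposition on a scenario tree with $T$ nodes.

Conversely, for an unfavorable choice of subgradients and $\eps<1/(4\sqrt n)$, every Oracle needs more than $nT/2$ iterations on some problem. An Oracle which reads only the cuts can need exponentially many.
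\end{abstract}

\section{Introduction}

We consider a system whose state $x_t\in\R^n$ is driven over $T\ge1$ stages by controls $u_t$, and the deterministic multistage optimization problem
\begin{equation}\label{pb}
\min_{x,u}\ \sum_{t=0}^{T-1}c_t(x_t,u_t)+\psi(x_T)
\quad\text{s.t.}\quad x_{t+1}=f_t(x_t,u_t),\quad x_0\text{ given},
\end{equation}
with convex costs and affine dynamics. Its value is $V_0(x_0)$, where the value functions satisfy the Bellman equations
\begin{equation}\label{bellman}
V_T=\psi,\qquad V_t=\B_t(V_{t+1}),\qquad
\B_t(\phi)(x):=\min_u\ c_t(x,u)+\phi\big(f_t(x,u)\big).
\end{equation}

Dual Dynamic Programming (DDP) is the deterministic form of the SDDP method of Pereira and Pinto~\cite{PP}, and goes back to nested decomposition~\cite{HM,Bi}. It replaces each $V_t$ by a supremum $V_t^k$ of cuts. An iteration picks one \emph{trial point} per stage. It then goes backward in time, solving a one-stage problem at each trial point and adding the resulting cut.

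The usual trial points are the states visited by the policy which is greedy for the current approximations. With this choice, the curse of dimensionality reappears in the number of iterations. For $T=1$ one gets Kelley's method, which can be exponentially slow in $n$~\cite[\S3.3]{Ne}. Lan~\cite{La} and Zhang and Sun~\cite{ZS} proved upper bounds in which $T/\eps$ is raised to the power $n$. The latter also gave convex problems which force the power $n/2-1$. More recently, Lecl\`ere~\cite{Le} obtained bounds for SDDP which are polynomial in the horizon. Barros, Guigues, Liang and Monteiro~\cite{BGLM} obtained a bound for DDP which is independent of $n$ and improves on~\cite{La} when $n$ is large and $T$ is small; see also~\cite{BG} for strongly convex problems. We know of no earlier bound for DDP which is polynomial in $n$, $T$ and $\log(1/\eps)$.

In their Tropical Dynamic Programming algorithm, Akian, Chancelier and Tran~\cite{ACT} separate two ingredients. A \emph{selection function} returns tight and valid cuts, and an \emph{Oracle} chooses the trial points. They prove asymptotic convergence for a class of Oracles; see~\cite{ACT2} for a stochastic version. This separation raises a question. Is the exponential cost due to the nested cuts, or only to the places where they are computed?

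We show that it is due only to the trial points. For the question to be meaningful, the Oracle must not be able to solve Problem~\eqref{pb} on its own. We therefore use \emph{passive} Oracles, which solve no one-stage problem and only read the output of the backward phases. Under Assumption~\ref{ass} (compactness, recourse and normalized Lipschitz value functions), and with $\Lambda:=\log(2nT/\eps)$, we prove the following.

\noindent$\bullet$ A passive Oracle reaches accuracy $\eps$ in $O(n^2T^2\Lambda^2)$ iterations, for every selection function with convex cuts (Theorem~\ref{thm:poly}). It has a deterministic stopping rule, and returns a trajectory which is $\eps$-optimal and satisfies the dynamics up to $\eps$.

\noindent$\bullet$ For $1\le d\le T$, another passive Oracle needs $T^{1+1/d}(Cn\Lambda)^{5d+1}$ iterations, where $C$ is an absolute constant (Theorem~\ref{thm:linear}). For fixed $n$ and $\eps$, this gives $T^{1+o(1)}$.

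\noindent$\bullet$ The exponent $1$ of $T$ cannot be lowered. For $\eps<1/(4\sqrt n)$ and some selection function, even an Oracle which knows the problem needs more than $nT/2$ iterations (Theorem~\ref{thm:lower}). Moreover, an Oracle which sees only the cuts can need $\frac12(4\eps)^{-(n-1)/2}$ iterations (Theorem~\ref{thm:blind}).

These are results about DDP. Problem~\eqref{pb} itself is known to be tractable by other means. In particular, Dong, Jiang, Lee, Padmanabhan and Ye~\cite{DJ} minimize sums of low-dimensional convex functions with a nearly linear number of subgradient calls, at points which their algorithm chooses freely. A passive Oracle has much less control. It chooses the incoming state of a stage, but the outgoing state is dictated by all the cuts accumulated so far. Also, the new cut is tangent to $\B_t(V_{t+1}^{k+1})$, which may be far below $V_t$. Central and level rules~\cite{TKE,GHV,LNN} repair Kelley's method when exact cuts are available, but nesting them gives bounds exponential in $T$.

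Our Oracle guesses an affine minorant $h_t$ of each value function, and spends its trial points on proving $V_t^k\ge h_t$. An attempt either succeeds quickly or yields a linear inequality which refutes the guess. The trajectory is recovered from these inequalities by duality, as is classical for the ellipsoid method~\cite{GLS}. To be almost linear in $T$, the Oracle must then repair its guess while changing few of the $h_t$. For this we use inscribed ellipsoids~\cite{TKE,Kh}, a recursive partition in the manner of Frederickson~\cite{Fr}, and lazy updates, an idea from robust interior point methods~\cite{CLS,DLY}.

Section~\ref{sec:def} sets the framework. Section~\ref{sec:poly} reduces the choice of trial points to a game and proves the polynomial bound. Section~\ref{sec:lazy} gives the recursive strategy. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:tree} treats scenario trees.

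\section{Notations and definitions}\label{sec:def}

\noindent$\bullet$ $\|\cdot\|$ is the Euclidean norm, $\Ball$ its closed unit ball, and $\ce{a,b}$ an interval of integers.

\noindent$\bullet$ An affine function $h(x)=\langle p,x\rangle+\beta$ is identified with $(p,\beta)\in\R^{n+1}$. We set $Q:=[-3,3]^{n+1}$.

\noindent$\bullet$ $w(K)$ is the largest volume of an ellipsoid contained in a compact convex set $K$. When $K$ has nonempty interior, the \emph{center} of $K$ is the center of this ellipsoid.

\noindent$\bullet$ $\eps\in(0,1]$ is the accuracy, and $C$ denotes absolute constants.

\begin{assumption}\label{ass}
There are compact convex sets $X_0,\dots,X_T\subset\Ball\subset\R^n$ with nonempty interiors, with $x_0\in X_0$, such that the following hold.

\noindent--(a) \textbf{Convexity:} each $f_t$ is affine, each $c_t$ is convex and lower semicontinuous with compact domain, and $\psi$ is convex with domain $X_T$.

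\noindent--(b) \textbf{Recourse:} the projection of $\dom c_t$ on the state space is $X_t$, and $f_t(\dom c_t)\subset X_{t+1}$.

\noindent--(c) \textbf{Regularity:} on $X_t$, the function $V_t$ is $1$-Lipschitz and $|V_t|\le1$.
\end{assumption}

\begin{remark}
Constraints are included in the costs. The constants $1$ are a normalization. If the states have norm at most $R$ and the $V_t$ are $L$-Lipschitz and bounded by $M$, rescaling replaces $\eps$ by $\eps/\max(LR,M)$, which only affects logarithms. Up to this rescaling, the assumption covers the linear-convex framework of~\cite[Section~4]{ACT}.
\end{remark}

To treat time $T$ like the others, we set $c_T(x,u):=\psi(x)$ with a dummy control, and agree that every function with index $T+1$ is zero.

\begin{definition}[Selection function]
Given the current approximation $V$ at time $t+1$ and a point $x\in X_t$, a \emph{selection function} returns a convex function $\phi:\R^n\to\R$, called a \emph{cut}, with two properties.

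\noindent-- \textbf{Validity:} $\phi\le\B_t(V)$ on $X_t$.

\noindent-- \textbf{Tightness:} $\phi(x)=\B_t(V)(x)$.

\noindent It also returns a \emph{record} $(x,u,y,\gamma)$, where $u$ attains the minimum in $\B_t(V)(x)$, $y=f_t(x,u)$ and $\gamma=c_t(x,u)$. Thus
\begin{equation}\label{tight}
\phi(x)=\gamma+V(y).
\end{equation}
\end{definition}

The affine cuts of DDP are the main example. When several cuts or minimizers are possible, the choice may be adversarial. Algorithm~\ref{alg:tdp} is the algorithm of~\cite{ACT} in the case of lower approximations.

\begin{algorithm}[ht]
\caption{Dual Dynamic Programming with an Oracle}\label{alg:tdp}
\begin{algorithmic}
\STATE Set $V_t^0:=-\infty$ for $t\in\ce{0,T}$.
\FOR{$k\ge0$}
\STATE The Oracle chooses trial points $x_t^k\in X_t$ for $t\in\ce{0,T}$.
\FOR{$t$ from $T$ down to $0$}
\STATE Compute a cut $\phi$ and a record from $V_{t+1}^{k+1}$ and $x_t^k$. Set $V_t^{k+1}:=\max(V_t^k,\phi)$.
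\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

By validity and monotonicity of $\B_t$, we have $V_t^k\le V_t^{k+1}\le V_t$ on $X_t$.

\begin{definition}[Passive and blind Oracles]
An Oracle is \emph{passive} if its choices depend only on $\eps$, $x_0$, the sets $X_t$, and the cuts and records of earlier iterations. It is \emph{blind} if, in addition, it does not see the records.
\end{definition}

\begin{definition}[Accuracy]\label{def:acc}
An Oracle \emph{reaches accuracy $\eps$} in $k$ iterations if $V_0(x_0)-V_0^k(x_0)\le\eps$ and it then stops with a sequence $(\bar x_t,\bar u_t)$ such that $\bar x_0=x_0$,
\[
\sum_{t=0}^{T-1}\|\bar x_{t+1}-f_t(\bar x_t,\bar u_t)\|\le\eps
\qquad\text{and}\qquad
\sum_{t=0}^{T}c_t(\bar x_t,\bar u_t)\le V_0^k(x_0)+\eps .
\]
\end{definition}

We will use the following known inequality.

\begin{lemma}[\cite{TKE,Kh}]\label{lem:kh}
Let $K'\subset K$ be compact convex sets, where $K$ has nonempty interior. If the center of $K$ is not interior to $K'$, then $w(K')\le0.85\,w(K)$.
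\end{lemma}

The next lemma is the usual existence of costates. It is used only in the analysis.

\begin{lemma}\label{lem:costate}
Let $h_0^*$ be the constant $V_0(x_0)$. There are affine functions $h_t^*=(p_t,\beta_t)$, $t\in\ce{1,T}$, with $\|p_t\|\le1$ and $|\beta_t|\le2$, such that
\begin{equation}\label{costate}
h_t^*(x)\le c_t(x,u)+h_{t+1}^*\big(f_t(x,u)\big)
\end{equation}
for all $t\in\ce{0,T}$ and $(x,u)\in\dom c_t$, with $x=x_0$ when $t=0$.
\end{lemma}

\begin{proof}
Let $H_t$ be the compact convex set of affine minorants $(p,\beta)$ of $V_t$ on $X_t$ with $\|p\|\le1$ and $|\beta|\le2$. The convex function $V_t$ has a subgradient of norm at most $1$ at every point of $X_t$, so $V_t=\max_{h\in H_t}h$ on $X_t$.

Suppose that $t<T$ and $h_t^*\le V_t$, at the point $x_0$ only if $t=0$. By~\eqref{bellman},
\[
\min_{(x,u)}\ \max_{h\in H_{t+1}}\ c_t(x,u)+h\big(f_t(x,u)\big)-h_t^*(x)\ \ge\ 0,
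\]
where $(x,u)$ ranges over the compact convex set in the statement. The minimax theorem gives $h_{t+1}^*\in H_{t+1}$ satisfying~\eqref{costate}. We conclude by forward induction. The case $t=T$ of~\eqref{costate} follows from $h_T^*\in H_T$.
\end{proof}

\section{Polynomial convergence with a passive Oracle}\label{sec:poly}

\subsection{A refutation game}

The Oracle will guess one affine function for each edge of the path $0,1,\dots,T$. In view of Sections~\ref{sec:lazy} and~\ref{sec:tree}, we describe this guessing on more general graphs. A \emph{network} is a finite tree, whose edges are called \emph{inner}, together with at most three \emph{boundary} edges, each attached to a single node. Every node is incident to at most three edges in all.

\begin{definition}[Refutation game]
Fix a network, a vector of $\R^{n+1}$ on each boundary edge, and a \emph{tolerance} $\tau\ge0$. A \emph{position} assigns a vector of $Q$ to each inner edge. The player chooses a first position, and each round goes as follows.

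\noindent-- The adversary submits a \emph{refutation}. This is a $3$-Lipschitz affine function $s$ of the vectors on the edges incident to one node, which is nonpositive at the current position.

\noindent-- The \emph{margin} is $\max_h\min_s s(h)$, where $h$ ranges over all positions and $s$ over the refutations submitted so far. If it is at most $\tau$, the game stops. Otherwise the player chooses a new position.

\noindent The \emph{work} is the sum over the rounds of one plus the number of edges whose vector is changed.
\end{definition}

\subsection{The Oracle associated with a strategy}

Let $N:=T+1$, fix an integer $d\ge1$, and set
\begin{equation}\label{delta}
\delta:=\frac{\eps}{3N(d+1)}.
\end{equation}
Consider the game with tolerance $d\delta$ on the path $0,\dots,T$, without boundary edges. The edge between $t-1$ and $t$ carries the affine function $h_t$. Any strategy of the player defines a passive Oracle, given in Algorithm~\ref{alg:oracle}.

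\begin{algorithm}[ht]
\caption{Passive Oracle}\label{alg:oracle}
\begin{algorithmic}
\STATE Use arbitrary trial points for $k=0$, and start the game.
\FOR{$k\ge1$, until the game stops}
\STATE Let $h$ be the current position. Call $t\in\ce{1,T}$ \emph{certified} if $V_t^k\ge h_t$ on $X_t$.
\STATE Let the \emph{active stage} $t$ be the largest uncertified stage, or $0$ if there is none.
\STATE If $t\ge1$, let $x_t^k$ be the center of $R_t^k:=\{x\in X_t\mid V_t^k(x)\le h_t(x)+\delta\}$.
\STATE Set $x_0^k:=x_0$. Choose the other trial points arbitrarily.
\STATE After the backward phase, read the cut $\phi$ and the record $(x,u,y,\gamma)$ of stage $t$.
\IF{$t=0$}
\STATE Submit at node $0$ the function $s(h'):=\gamma+h'_1(y)-\phi(x_0)-\delta$.
\ELSIF{$\phi(x)\le h_t(x)+\delta$}
\STATE Submit at node $t$ the function $s(h'):=\gamma+h'_{t+1}(y)-h'_t(x)-\delta$.
\ENDIF
\ENDFOR
\end{algorithmic}
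\end{algorithm}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:oracle} is well defined, and the functions it submits are refutations. If the work of the strategy is always at most $W$, it stops within
\[
1+W+(T+W)\kappa\ \text{ iterations},\qquad\text{where }\kappa:=1+7n\log(7\sqrt n/\delta).
\]
\end{lemma}

\begin{proof}
If $t$ is active, then $h_{t+1}\le V_{t+1}^k\le V_{t+1}^{k+1}$. By~\eqref{tight}, we get $\gamma+h_{t+1}(y)\le\phi(x)$. Hence a submitted function is nonpositive at $h$. Its gradient with respect to each edge is $(y,1)$ or $-(x,1)$, of norm at most $\sqrt2$, so it is a refutation.

Suppose that $t\ge1$ is active. There is $x^\circ\in X_t$ with $V_t^k(x^\circ)<h_t(x^\circ)$. The convex function $V_t^k-h_t$ is at most $1+3(\sqrt n+1)\le7\sqrt n$ on $X_t$. With $\theta:=\delta/(7\sqrt n)$, it follows that
\[
R_t^k\supset x^\circ+\theta(X_t-x^\circ),\qquad\text{so}\qquad w(R_t^k)\ge\theta^n w(X_t).
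\]
In particular $R_t^k$ has a center. If nothing is submitted, this center is not in $R_t^{k+1}$, and Lemma~\ref{lem:kh} gives $w(R_t^{k+1})\le0.85\,w(R_t^k)$.

As long as $h_t$ is unchanged, the sets $R_t^k$ decrease, whatever happens at the other stages. During such a period, there are therefore at most $\kappa$ iterations in which $t$ is active and nothing is submitted. There are at most $T+W$ periods in all, and at most $W$ iterations which submit a refutation.
\end{proof}

\begin{lemma}\label{lem:stop}
When the game stops, the Oracle reaches accuracy $\eps$.
\end{lemma}

\begin{proof}
The margin is at most $d\delta$. By linear programming duality, the Oracle can compute a probability vector $\lambda$ on the refutations such that
\begin{equation}\label{dual}
\sum_s\lambda_s\,s(h)\le d\delta\qquad\text{for all }h\in Q^T.
\end{equation}
Let $\omega_t$ be the total weight of the refutations at node $t$. Let $(\bar x_t,\bar u_t,\bar y_t,\bar\gamma_t)$ be the weighted mean of their records, and $\bar v$ the weighted mean of the values $\phi(x_0)$ at node $0$. If $\omega_t=0$, the choice of these means does not affect~\eqref{budget} below. When $\omega_t>0$, we have $\bar y_t=f_t(\bar x_t,\bar u_t)$ and $c_t(\bar x_t,\bar u_t)\le\bar\gamma_t$, and~\eqref{costate} gives
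\[
r_t:=\bar\gamma_t+h_{t+1}^*(\bar y_t)-h_t^*(\bar x_t)\ge0 .
\]
When $\omega_0>0$, we also have $\bar x_0=x_0$ and $\bar v\le V_0^k(x_0)\le V_0(x_0)$.

The gradient of the left side of~\eqref{dual} with respect to $h_t$ is
\[
\rho_t:=\omega_{t-1}(\bar y_{t-1},1)-\omega_t(\bar x_t,1).
\]
The cube $Q$ contains the unit ball around $h_t^*$. Taking $h_t=h_t^*+\rho_t/\|\rho_t\|$ in~\eqref{dual}, or $h_t=h_t^*$ if $\rho_t=0$, we obtain
\begin{equation}\label{budget}
\sum_{t=0}^T\omega_tr_t+\omega_0\big(V_0(x_0)-\bar v\big)+\sum_{t=1}^T\|\rho_t\|\le(d+1)\delta=\frac{\eps}{3N}.
\end{equation}
All terms are nonnegative. The last coordinates of the $\rho_t$ show that any two weights $\omega_t$ differ by at most $1/(3N)$. They sum to $1$, so each is at least $2/(3N)$. Moreover,
\[
\omega_t\|\bar y_{t-1}-\bar x_t\|\le\|\omega_{t-1}\bar y_{t-1}-\omega_t\bar x_t\|+|\omega_{t-1}-\omega_t|\le\sqrt2\,\|\rho_t\|.
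\]
With $e:=\sum_{t=1}^T\|\bar y_{t-1}-\bar x_t\|$, inequality~\eqref{budget} therefore yields
\[
\sum_{t=0}^Tr_t+\big(V_0(x_0)-\bar v\big)+e\le\eps .
\]
This bounds both $V_0(x_0)-V_0^k(x_0)$ and the defect in the dynamics. Finally, the $h_t^*$ are $1$-Lipschitz, so
\[
\sum_{t=0}^T\bar\gamma_t=\sum_{t=0}^Tr_t+V_0(x_0)+\sum_{t=1}^T\big(h_t^*(\bar x_t)-h_t^*(\bar y_{t-1})\big)
\le\sum_{t=0}^Tr_t+V_0(x_0)+e\le\bar v+\eps.\qedhere
\]
\end{proof}

\subsection{The central strategy}

\begin{proposition}\label{prop:central}
On a network with $N\ge2$ nodes and with tolerance $\delta\in(0,1)$, some strategy has work at most $CnN^2\log(2n/\delta)$.
\end{proposition}

\begin{proof}
Play the center of the polytope $P$ of positions at which all past refutations are nonnegative. While the game goes on, they all exceed $\delta$ at some position $h^\circ$. A refutation varies by at most $18\sqrt{3n+3}$ over $Q^{N-1}$. Hence $P$ contains $h^\circ+\theta(Q^{N-1}-h^\circ)$ with $\theta:=\delta/(18\sqrt{3n+3})$.

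A refutation which does not stop the game is nonconstant, so the old center is not interior to the new polytope. By Lemma~\ref{lem:kh}, there are at most $1+7(n+1)N\log(1/\theta)$ rounds. Each adds at most $N$ to the work.
\end{proof}

\begin{theorem}[Polynomial convergence]\label{thm:poly}
There is a deterministic passive Oracle such that, for every problem satisfying Assumption~\ref{ass} and every selection function, Algorithm~\ref{alg:tdp} reaches accuracy $\eps$ in at most
\[
C\,n^2T^2\log^2(2nT/\eps)\ \text{ iterations}.
\]
\end{theorem}

\begin{proof}
Take $d=1$ and combine Proposition~\ref{prop:central} with Lemmas~\ref{lem:count} and~\ref{lem:stop}.
\end{proof}

\begin{remark}\label{rem:skip}
After the first iteration, the proofs use only the one-stage problem of the active stage, and additional valid cuts do no harm. One may thus skip the other stages, and the bound then counts one-stage problems. One may also keep the usual greedy iterations and add the active problem to each of them. The same guarantee then holds at the price of one more one-stage problem per iteration.
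\end{remark}

\begin{remark}[Upper approximations]
The output also gives trial points for the upper approximations of~\cite{ACT}. Run one backward phase at $(\bar x_t)$ with a tight and valid upper selection function whose basic functions are $\bar L$-Lipschitz. Tightness gives
\[
\overline V_t(\bar x_t)\le c_t(\bar x_t,\bar u_t)+\overline V_{t+1}(\bar x_{t+1})+\bar L\|\bar x_{t+1}-\bar y_t\|\qquad(t<T).
\]
Summing, we get $V_0^k(x_0)\le V_0(x_0)\le\overline V_0(x_0)\le V_0^k(x_0)+(1+\bar L)\eps$.
\end{remark}

\section{A lazy strategy: almost linear dependence on the horizon}\label{sec:lazy}

The central strategy may change every $h_t$ in every round, and all stages must then be certified again. We now build a strategy which usually repairs a refutation near the node where it was submitted.

\subsection{Ellipsoids and partitions}

Set $m:=3(n+1)$ and $r:=1/(6\sqrt m)<1/8$. Let $\E=z+E\Ball$ be an ellipsoid, with $E$ symmetric positive definite. We write $|\E|:=\det E$ and $a\cdot\E:=z+aE\Ball$. The \emph{probes} of $\E$ are the points $z\pm\frac12Ee_j$, where $(e_j)$ is the canonical basis. We compare ellipsoids by
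\[
D(\E,\E'):=\min\{\log a\mid a\ge1,\ \E'\subset a\cdot\E,\ \E\subset a\cdot\E'\}.
\]
The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:ell}
The function $D$ satisfies the triangle inequality. For ellipsoids $\E,\E'$ in a space of dimension at most $m$, the following hold.

\noindent--(a) If $D(\E,\E')\le r$, the center of $\E'$ is a convex combination of the probes of $\E$.

\noindent--(b) If some probe of $\E$ is not interior to $\E'$, then $D(\E,\E')\ge1/4$.

\noindent--(c) If $D(\E,\E')\ge\theta$ with $\theta\in[0,1]$, the convex hull of $\E\cup\E'$ contains an ellipsoid $\E''$, centered at the midpoint of the two centers, such that
\[
\log|\E''|\ge\tfrac12\log|\E|+\tfrac12\log|\E'|+\Gamma(\theta),\qquad\Gamma(\theta):=\frac{\theta^2}{3200\,m^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:part}
Let $b,\ell\ge1$ be integers. A network with at most $b\ell$ nodes can be partitioned into at most $40b$ connected pieces of at most $\ell$ nodes, each having at most three edges leaving it. One of the pieces is a single node.
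\end{lemma}

Each piece is itself a network, whose boundary edges are the edges leaving it. We only consider networks with at least two nodes or at least one boundary edge, so every piece has a boundary edge.

\subsection{The recursive strategy}

Fix an integer $b\ge2$ and $\delta\in(0,1)$. We define the \emph{strategy of depth $d$}, for networks with at most $b^d$ nodes and tolerance $d\delta$. For $d=0$ there is no inner edge, and the first refutation stops the game.

Let $d\ge1$. By Lemma~\ref{lem:part}, split the network into $B\le40b$ pieces of at most $b^{d-1}$ nodes. Let $g$ denote a choice of vectors of $Q$ on the edges joining two pieces. Let $z_i(g)\in\R^{m_i}$, with $m_i\le m$, list the vectors on the boundary edges of piece $i$. This is an affine function of $g$.

\medskip\noindent\textbf{Data.} The strategy maintains the following objects.

\noindent$\bullet$ A polytope $P_i\subset\R^{m_i}$ for each piece. Initially, it is the box of points within $\ell^\infty$-distance $1$ of the range of $z_i$.

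\noindent$\bullet$ A \emph{configuration}, that is, a choice of $g$ and of ellipsoids $\E_i\subset P_i$ centered at $z_i(g)$. Among all configurations, it minimizes the potential
\[
\Phi:=-\sum_i\log|\E_i|.
\]

\noindent$\bullet$ An ellipsoid $\A_i$ for each piece, called its \emph{anchor}, such that $D(\A_i,\E_i)\le r$. Initially $\A_i=\E_i$.

\noindent$\bullet$ For each probe $v$ of $\A_i$, a \emph{subgame} on piece $i$ with boundary vectors $v$, played by the strategy of depth $d-1$.

\medskip\noindent\textbf{Position.} By Lemma~\ref{lem:ell}(a), we can write $z_i(g)=\sum_v\alpha_vv$ as a convex combination of the probes of $\A_i$. The player plays $g$ between the pieces. Inside piece $i$, the player plays the combination, with the same weights $\alpha_v$, of the positions of the subgames.

\medskip\noindent\textbf{Response.} Suppose that a refutation $s$ is submitted in piece $i$ and does not stop the game. Since $s$ is affine, it is nonpositive at the position of the subgame of some probe $v$. We pass it to that subgame. If the subgame goes on, we use its new position, with the same $g$ and the same weights.

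If the subgame stops, we perform an \emph{update}. Let $\mu(z)$ be the margin of the refutations received by this subgame when its boundary vectors $v$ are replaced by $z\in\R^{m_i}$. The function $\mu$ is concave and $3$-Lipschitz, and $\mu(v)\le(d-1)\delta$. Let $\tilde s$ be an affine majorant of $\mu$ which equals $\mu$ at $v$; it is $3$-Lipschitz. The update has three steps.
\begin{enumerate}
\item Intersect $P_i$ with $\{\tilde s\ge(d-1)\delta\}$.
\item Compute a new configuration of minimal potential.
\item For each piece $j$ with $D(\A_j,\E_j)>r$, set $\A_j:=\E_j$ and replace its subgames by new ones. Keep the other anchors and subgames, and recompute the weights.
\end{enumerate}

\begin{lemma}\label{lem:updates}
The strategy is well defined. There is a number $A\le Cn^5\log^4(2bn/\delta)$, independent of $d$, such that a game of depth $d\ge1$ performs fewer than $Ab$ updates and starts at most $Ab$ subgames of depth $d-1$.
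\end{lemma}

\begin{proof}
$\bullet$ \emph{Range of the potential.} While the game goes on, all its refutations exceed $d\delta$ at some position. Let $g^\circ$ be the restriction of this position to the edges between pieces. Every function $\tilde s$ created for piece $i$ satisfies
\[
\tilde s\big(z_i(g^\circ)\big)\ge\mu\big(z_i(g^\circ)\big)>d\delta .
\]
So $P_i$ contains the ball of radius $\delta/3$ around $z_i(g^\circ)$. By compactness, a minimizing configuration exists, and $\Phi\le Bm\log(3/\delta)$. The initial boxes have half-sides at most $4$, so $\Phi\ge-Bm\log4$ by Hadamard's inequality.

Let $\Phi_k$ and $\E_i^k$ be the potential and the ellipsoids after $k$ updates. The sequence $\Phi_k$ is nondecreasing, and its total increase is at most
\[
\Xi:=Bm\log(12/\delta).
\]

\noindent$\bullet$ \emph{Moving ellipsoids raise the potential.} Let $k<k'$ and $\theta\in[0,1]$. Both configurations $k$ and $k'$ are admissible for the polytopes of time $k$. Take the midpoint of their vectors $g$, and apply Lemma~\ref{lem:ell}(c) in each piece. This gives another configuration admissible at time $k$, whose potential is at least $\Phi_k$. Hence
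\begin{equation}\label{move}
2\,\Gamma(\theta)\cdot\#\{i\mid D(\E_i^k,\E_i^{k'})\ge\theta\}\le\Phi_{k'}-\Phi_k .
\end{equation}

\noindent$\bullet$ \emph{Number of updates.} Suppose that update $k+1$ is caused by the probe $v$ of $\A_i$. The function $\tilde s$ exceeds $d\delta$ somewhere, and $\tilde s(v)\le(d-1)\delta$. So $v$ is not interior to the new $P_i$, and Lemma~\ref{lem:ell}(b) gives $D(\A_i,\E_i^{k+1})\ge1/4$. This anchor is therefore replaced, and the stopped subgame is discarded. Moreover,
\[
D(\E_i^k,\E_i^{k+1})\ge1/4-r\ge r.
\]
By~\eqref{move}, the number $K$ of updates satisfies $K\le\Xi/(2\Gamma(r))\le Cbm^4\log(12/\delta)$.

\noindent$\bullet$ \emph{Number of anchors.} Assume $K\ge1$ and let $J:=\lceil\log_2(K+1)\rceil$. Call \emph{dyadic} the intervals $[j2^a,(j+1)2^a]\subset[0,K]$, with $a,j\in\mathbb N$. They have at most $J$ different lengths. Every subinterval of $[0,K]$ with integer ends is a concatenation of at most $2J$ of them.

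If an anchor of piece $i$ is created at time $k$ and replaced at time $k'$, then $D(\E_i^k,\E_i^{k'})>r$. By the triangle inequality, $\E_i$ moves by at least $r/(2J)$ between the ends of some dyadic subinterval of $[k,k']$. Different anchors of the same piece give different dyadic intervals.

Sum~\eqref{move} over the dyadic intervals of one length, and then over the lengths. The number of replaced anchors is at most
\[
\frac{J\,\Xi}{2\,\Gamma(r/(2J))}\le Cbm^4J^3\log(12/\delta).
\]
There are $B$ initial anchors, and each anchor starts at most $2m$ subgames. Since $J\le C\log(2bn/\delta)$, the result follows.
\end{proof}

\begin{proposition}\label{prop:lazy}
On a network with $N\ge2$ nodes and with tolerance $d\delta$, where $d\ge1$, some strategy has work at most
\[
N^{1+1/d}\big(Cn^5\log^4(2nN/\delta)\big)^d .
\]
\end{proposition}

\begin{proof}
Let $W_d$ be the worst-case work at depth $d$, so that $W_0=1$. Every refutation, except possibly the last, is passed to a subgame. Outside updates, an edge changes only if it changes in that subgame. An update changes at most $b^d$ edges. By Lemma~\ref{lem:updates}, where we may take $A\ge1$,
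\[
W_d\le Ab^{d+1}+Ab\,W_{d-1}.
\]
By induction, $W_d\le(2A)^db^{d+1}$. Take $b:=\lceil N^{1/d}\rceil\le2N^{1/d}$.
\end{proof}

\begin{theorem}[Almost linear dependence on the horizon]\label{thm:linear}
For every $d\in\ce{1,T}$, there is a deterministic passive Oracle such that, for every problem satisfying Assumption~\ref{ass} and every selection function, Algorithm~\ref{alg:tdp} reaches accuracy $\eps$ in at most
\[
T^{1+1/d}\big(Cn\log(2nT/\eps)\big)^{5d+1}\ \text{ iterations}.
\]
For fixed $n$ and $\eps$, the choice $d=\lceil\sqrt{\log T}\,\rceil$ gives $T^{1+o(1)}$ iterations as $T\to\infty$.
\end{theorem}

\begin{proof}
With $\delta$ given by~\eqref{delta}, we have $\log(2nN/\delta)\le C\log(2nT/\eps)$. Combine Proposition~\ref{prop:lazy} with Lemmas~\ref{lem:count} and~\ref{lem:stop}.
\end{proof}

\begin{remark}
Remark~\ref{rem:skip} applies to this Oracle too. When the $X_t$ are polytopes and the cuts are affine, both Oracles only need linear programs, determinant maximization problems and inclusion tests between ellipsoids. All of these are explicit convex programs built from the $X_t$, the cuts and the records. We assume that they are solved exactly, as are the one-stage problems.
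\end{remark}

\section{Limits on what an Oracle can achieve}\label{sec:lower}

\subsection{Every Oracle can need $nT/2$ iterations}

A backward phase crosses the whole horizon, so one could hope for a number of iterations independent of $T$. The next example rules this out. In it, a stage passes on an improvement in full only after $n+1$ of its cuts have been renewed.

\begin{theorem}\label{thm:lower}
For all $n,T\ge1$, there are a problem satisfying Assumption~\ref{ass} and a selection function with affine cuts such that, for every sequence of trial points,
\[
V_0(x_0)-V_0^k(x_0)\ge\frac1{4\sqrt n}\qquad\text{for all }k\le nT/2 .
\]
\end{theorem}

\begin{proof}
Let $a_0,\dots,a_n$ be the unit vertices of a regular simplex centered at $0$, so that $\langle a_i,a_j\rangle=-1/n$ for $i\ne j$. Set $G(x):=\max_j\langle a_j,x\rangle$ and $\Delta:=1/\sqrt n$. Take
\[
X_t=\Ball,\qquad f_t(x,u)=u,\qquad c_t(x,u)=G(x)\ \text{on }\Ball\times\Ball,\qquad\psi=G+\Delta .
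\]
Since $\min G=0$, we have $V_t=G+\Delta$ for all $t$. We will halve the costs at the end, so that Assumption~\ref{ass}(c) holLet $\mu_t^k:=\min_{\Ball}V_t^k$ for $t\le T$, and $\mu_{T+1}^k:=\Delta$. The selection function returns, at stage $t$ of the $k$-th iteration, the cut $\langle a_j,\cdot\rangle+\mu_{t+1}^k$, where $j$ attains the maximum in $G$ at the trial point. This cut is tight and valid.

Set $q_t^k:=\max(\mu_t^k,0)$ for $k\ge1$, and $q_t^k:=0$ for $k\le0$. These numbers lie in $[0,\Delta]$ and are nondecreasing in $k$. Fix $t$ and $k$. Let $k_j\le k$ be the last iteration which used the slope $a_j$ at stage $t$, or $0$ if there is none. Set $\beta_j:=q_{t+1}^{k_j}$, with mean $\bar\beta$. Then $V_t^k\le\max_j(\langle a_j,\cdot\rangle+\beta_j)$. All these affine functions equal $\bar\beta$ at the point
\[
x=-\frac n{n+1}\sum_j(\beta_j-\bar\beta)a_j,\qquad\text{and}\qquad
\|x\|^2=\frac n{n+1}\sum_j(\beta_j-\bar\beta)^2\le\frac{n\Delta^2}4\le1 .
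\]
The nonzero $k_j$ are distinct, so
\[
q_t^k\le\bar\beta\le\frac1{n+1}\sum_{i=0}^nq_{t+1}^{k-i}.
\]
By backward induction, $q_1^k\le\Delta\,\mathbb P[U_1+\dots+U_T\le k-1]$, where the $U_t$ are independent and uniform on $\ce{0,n}$. Their sum is symmetric about $nT/2$, so $q_1^k\le\Delta/2$ for $k\le nT/2$. As $V_0^k(x_0)\le G(x_0)+q_1^k$, the gap is at least $\Delta/2$. It is at least $\Delta/4$ after halving the costs.
\end{proof}

\begin{remark}
For Oracles which know the problem, this bound is sharp up to a logarithm. Run Algorithm~\ref{alg:oracle} with $d=1$ and the fixed position $h_t:=h_t^*-2(T+1-t)\delta$. By~\eqref{costate}, no refutation can be submitted at a node $t\ge1$. By the proof of Lemma~\ref{lem:count}, all stages are certified within $1+T\kappa$ iterations. One more iteration gives $V_0^k(x_0)\ge V_0(x_0)-\eps$. The total is $O(nT\log(2nT/\eps))$.
\end{remark}

\subsection{Blind Oracles can need exponentially many iterations}

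Independent draws, as in the first example of~\cite{ACT}, define a blind Oracle. So does any rule based on the cuts alone. We show that Theorem~\ref{thm:poly} needs the records.

\begin{theorem}\label{thm:blind}
Let $T=1$, $n\ge2$, $\eps<1/4$ and $k\le\frac12(4\eps)^{-(n-1)/2}$. For every blind Oracle, possibly randomized, there are a problem satisfying Assumption~\ref{ass} and a selection function with affine cuts such that $V_0(x_0)-V_0^k(x_0)\ge2\eps$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
For a unit vector $a$, take $X_0=X_1=\Ball$, $f_0(x,u)=u$, and $c_0=0$ with domain $\Ball\times\{a\}$. Let
\[
\psi(y)=\max\big(0,\langle a,y\rangle-1+2\eps\big),
\]
so that $V_0=2\eps$. The selection function returns a constant at stage $0$. At stage $1$ it returns an active affine piece of $\psi$, namely $0$ whenever possible.

All cuts are zero until a trial point $x$ of stage $1$ satisfies $\langle a,x\rangle>1-2\eps$. Up to that time, the trial points do not depend on $a$. For fixed $x\in\Ball$, the vectors $a$ with this property lie in a spherical cap contained in a ball of radius $\sqrt{4\eps}$. By monotonicity of the surface area of convex bodies, this cap has normalized measure at most $(4\eps)^{(n-1)/2}$. We conclude by drawing $a$ uniformly, taking a union bound over the $k$ iterations, and averaging.
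\end{proof}

\section{Nested Benders decomposition on a scenario tree}\label{sec:tree}

Consider a rooted scenario tree with $N\ge2$ nodes. Node $t$ has a probability $\pi_t>0$, a set $S(t)$ of children, an affine dynamic $f_t$, and a cost $c_t$ which includes the factor $\pi_t$. The value functions satisfy
\[
V_t=\B_t\Big(\sum_{s\in S(t)}V_s\Big).
\]
We suppose that siblings share their state set, and that Assumption~\ref{ass} holds along every edge, with $V_t/\pi_t$ in place of $V_t$ in (c).

Multicut nested Benders decomposition keeps one approximation $V_t^k$ per node. Solving the subproblem of node $t$ at a trial point gives a record and a tight and valid cut of $\B_t(\sum_{s\in S(t)}V_s^k)$. A passive Oracle now chooses both the node and the trial point. Accuracy is as in Definition~\ref{def:acc}, with the defects in the dynamics summed over the edges.

\begin{theorem}\label{thm:tree}
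Under these assumptions, let $\Lambda:=\log(2nN/\eps)$. For every selection function, a passive Oracle reaches accuracy $\eps$ after at most $Cn^2N^2\Lambda^2$ node subproblems. For each $d\in\ce{1,N}$, another one does so after at most $N^{1+1/d}(Cn\Lambda)^{5d+1}$ node subproblems.
\end{theorem}

\begin{proof}
Insert fewer than $N$ auxiliary nodes so that every node has at most two children. An auxiliary node has zero cost and the identity as its dynamic. Its value function and its approximation are the sums of those of its children. The probabilities of siblings sum to at most $1$, so all value functions satisfy Assumption~\ref{ass}(c). The new tree is a network.

Solve each subproblem once, from the leaves to the root. Then run Algorithm~\ref{alg:oracle} with $h_t$ on the edge from $t$ to its parent, and with $\sum_{s\in S(t)}h_s$ in place of $h_{t+1}$. The active node is a deepest uncertified node, or the root if there is none. An auxiliary node needs no subproblem: its own approximation serves as the cut, with $y=x$ and $\gamma=0$.

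Lemma~\ref{lem:costate} holds, with the minimax theorem applied on $\prod_{s\in S(t)}H_s$. Lemma~\ref{lem:count} holds, since refutations now have gradients of norm at most $\sqrt6\le3$. Lemma~\ref{lem:stop} holds, with the parent of $t$ in place of $t-1$. Propositions~\ref{prop:central} and~\ref{prop:lazy} were proved for networks.

Finally, the defect on an original edge is at most the total defect in the new tree. It is thus enough to run the Oracle with accuracy $\eps/N$, which multiplies $\Lambda$ by at most $2$.
\end{proof}

\section*{Conclusion}

On deterministic convex problems satisfying Assumption~\ref{ass}, the backward phase of DDP is not responsible for the curse of dimensionality. With trial points computed from its own output, it reaches accuracy $\eps$ in a number of iterations polynomial in $n$, $T$ and $\log(1/\eps)$. The exponent of $T$ can be brought arbitrarily close to the optimal value $1$.

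These guarantees concern the value at the initial state and one trajectory. They do not give uniform approximations of the value functions, nor a near-optimal greedy policy. In the stochastic case, they are polynomial in the size of the scenario tree, which may be exponential in the horizon. We leave open whether a passive Oracle can match, up to logarithms, the $nT$ iterations of an Oracle which knows the problem.

\appendix

\section{Comparison of ellipsoids}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
Write $\E=z+E\Ball$ and $\E'=z'+E'\Ball$. In terms of support functions, $\E'\subset a\cdot\E$ means that
\begin{equation}\label{supp}
|\langle u,z'-z\rangle|+\|E'u\|\le a\|Eu\|\qquad\text{for all }u .
\end{equation}
This implies $a'\cdot\E'\subset aa'\cdot\E$ for $a'\ge1$, whence the triangle inequality. In (a) and (b), we set $a:=\exp D(\E,\E')$, so that~\eqref{supp} also holds with $\E$ and $\E'$ exchanged.

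\noindent$\bullet$ (a). We have $|\langle u,z'-z\rangle|\le(a-1/a)\|Eu\|\le3r\|Eu\|$. So $z'\in z+E\Ball/(2\sqrt m)$, and this set is contained in the convex hull of the probes.

\noindent$\bullet$ (b). Separating the probe from the interior of $\E'$ gives $u\ne0$ such that
\[
\|E'u\|\le|\langle u,z'-z\rangle|+\tfrac12\|Eu\|\le a\|E'u\|-\tfrac12\|Eu\|\le\Big(a-\frac1{2a}\Big)\|E'u\| .
\]
Hence $a\ge(1+\sqrt3)/2>e^{1/4}$.

\noindent$\bullet$ (c). The statement is affine invariant. After diagonalizing both ellipsoids and scaling the axes, we may assume that
\[
\E=-\zeta+(I-H)\Ball,\qquad\E'=\zeta+(I+H)\Ball,
\]
where $H$ is diagonal with operator norm $\eta<1$. Set $\alpha:=\|\zeta\|$. Then
\[
\tfrac12\log|\E|+\tfrac12\log|\E'|=\tfrac12\log\det(I-H^2)\le-\eta^2/2 .
\]
Every point of $\Ball$ is the midpoint of a point of $\E$ and a point of $\E'$. If $\eta\ge\theta/(40m)$, we can therefore take $\E''=\Ball$.

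Suppose that $\eta<\theta/(40m)$. By~\eqref{supp},
\[
\theta\le D(\E,\E')\le\log\frac{1+\eta+2\alpha}{1-\eta}\le3\eta+2\alpha,
\]
so $\alpha\ge0.4\,\theta$. The support function of the convex hull is at least $|\langle u,\zeta\rangle|+(1-\eta)\|u\|$. The hull thus contains
\[
\E'':=\big((1-\eta)I+\zeta\zeta^{\top}/\alpha\big)\Ball .
\]
Finally,
\[
\log|\E''|\ge m\log(1-\eta)+\log(1+\alpha)\ge-0.05\,\theta+0.2\,\theta\ge\Gamma(\theta).\qedhere
\]
\end{proof}

\section{Partition of a network}

\begin{proof}[Proof of Lemma~\ref{lem:part}]
Root the tree. While possible, mark a deepest node whose remaining subtree has more than $\ell$ nodes, and set this subtree aside. At most $b$ nodes are marked, and every connected component of unmarked nodes has at most $\ell$ nodes.

Also mark the root and the nodes which carry a boundary edge. Then close the marked set under lowest common ancestors. This at most doubles its size, so there are at most $2(b+4)$ marked nodes.

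The pieces are the single marked nodes and the components of unmarked nodes. A component carries no boundary edge, and has one marked neighbor above it. It has at most one marked neighbor below it, since the lowest common ancestor of two such neighbors would lie in the component. So at most three edges leave each piece. Each marked node is adjacent to at most three components, so there are at most $8(b+4)\le40b$ pieces.
\end{proof}

\end{document}
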